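# On Universal Termination of Polynomial Programs with Inequations and a Counter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-path loops whose assignments are polynomials and whose guards are arbitrary Boolean combinations of polynomial equations, all with rational coefficients. A loop may also use either a stack over a finite alphabet or one separate integer counter, which is changed by constants and compared with constants by inequalities. Such loops are Turing complete, so their termination on a given input is undecidable. We show that termination on *all* inputs is nevertheless decidable over the real and the complex numbers. When guards and assignments are affine, it is also decidable over the rationals and the integers. For a terminating real or complex loop that tests its counter $c$ only in the loop condition $c\ge0$, we prove that the worst-case running time is $\lambda c+o(c)$ with $\lambda$ rational. The number $\lambda$ can be approximated to any precision, but no algorithm computes it as a fraction. Termination on all inputs becomes undecidable with a second counter, with a counter that can be doubled, or with data values on the stack.

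## 1. Introduction

A loop is *universally terminating* if it has no infinite execution, whatever the initial values of its variables. Tiwari [20] studied the termination of linear loops in this form, and most classes known to be decidable consist of single-path loops. Once the body may branch on order comparisons, the problem is undecidable even for affine assignments in two variables [3, 4].

Li, Zhan, Chen, Lu, Wu and Katoen [13] found a multi-path class that avoids this barrier: *polynomial guarded commands* (PGCs) whose guards are polynomial equations. The inputs that survive $n$ iterations form a descending chain of algebraic sets, so Hilbert's basis theorem yields the set of non-terminating inputs. They observe that this class cannot express an ordinary if–then–else on an equation, and they warn that inequations ($\neq$) and inequalities may destroy decidability. Indeed, with inequations one can simulate any two-counter machine [14]. That simulation, however, prescribes the input. This suggests a question:

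> *Which inequations and inequalities can be added to PGCs if one asks only for universal termination?*

We show that one can add all inequations, and also inequalities on one counter, but not on two.

The key idea is to replace a point $p\in\mathbb R^d$ by the ideal $I(p)$ of rational polynomials that vanish at it. Points with the same ideal admit the same paths. Hence a path that returns to the same ideal, and treats the counter suitably, can be repeated forever, even if it never returns to the same point. The difficulty is that a given infinite execution need not repeat any ideal. We therefore move short pieces of the execution to more generic points, and argue by descending induction on transcendence degree. This shows that a sufficiently long execution, along which the counter is not being used up, forces a repeatable path from some *other* input. The change of input is what separates universal termination from termination on a given input.

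Our contributions are the following.

- We decide universal termination over $\mathbb R$ and $\mathbb C$ for PGCs with Boolean guards and one counter or one stack. The running time is a tower of exponentials whose height is linear in the number of variables (Theorem 6.2). For affine programs, the same problem is decidable over $\mathbb Q$ and $\mathbb Z$ (Theorem 7.1).
- For programs without counter or stack, over $\mathbb R$ or $\mathbb C$, we prove that the maximal mean weight of long paths is attained by a periodic path (Theorem 7.3). Consequently, a terminating loop that tests its counter only in the loop condition $c\ge0$ has worst-case running time $\lambda c+o(c)$ with $\lambda\in\mathbb Q$. Whether $\lambda\ge\rho$ is decidable for rational $\rho$, while whether $\lambda=\rho$ is not (Theorems 7.4 and 7.5).
- We show that a second counter, a doubling operation, or local variables on the stack each make universal termination undecidable (Theorem 7.5).

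### 1.1. Related work

The closest result is the effective difference Nullstellensatz of Ovchinnikov, Pogudin and Scanlon [17]. It decides whether a system of difference equations has a solution in complex sequences. Since $H\neq0$ can be written as $Hy=1$, it already implies the case of Theorem 6.2 over $\mathbb C$ with no counter and no stack. Their proof finds periodic solutions in non-closed points and gives a tower bound in the dimension. Our periodic witnesses follow that idea.

Over $\mathbb R$, the problem of [17] is undecidable, as shown by Pogudin, Scanlon and Wibmer [19, Theorem 3.6]. Their proof uses freely chosen values and a budget that can be refilled by arbitrary amounts. Our results show that real data and an unbounded budget can be handled together when assignments are functions and refills are constants.

Induction on dimension also appears in Novikov and Yakovenko's bounds for a single dimension-preserving map [16]. Pumping by rank appears in Jacob's theorem on matrix products [12], and repeating the top stack symbol is standard for pushdown systems [5]. Section 7.2 adapts the use of invariant measures in the weak dynamical Mordell–Lang theorem [8, 18, 21] (see also [2]), which concerns one orbit of one map. The constructible topology was used for this purpose by Xie [21].

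For loops with order comparisons on data, decidability is known in several single-path cases. These include affine loops [11, 20], a class of triangular polynomial loops over the reals [9], and, recently, real linear-constraint loops [22]. Those results do not cover branching polynomial assignments.

Section 2 illustrates the approach and Section 3 collects algebraic tools. Section 4 defines the programs. Section 5 proves the main bound and Section 6 derives decidability. Section 7 contains extensions and limits, and Section 8 concludes.

## 2. An overview example

**Example 2.1.** Let $x,y$ be real and $c$ an integer.

```
while (c ≥ 0) do
    if (x = y) then (y, c) := (y² + 1, c + 2);    // branch 1
    else            (x, c) := (x² + 1, c − 3);    // branch 2
end while
```

Write $f(t)=t^2+1$, and ignore the counter at first.

1. Branch 2 can be taken $n$ times in a row exactly from the points outside the curves $y=f^j(x)$, $0\le j<n$. These sets decrease strictly forever, so a descending-chain argument does not apply.
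2. From $(\pi,\pi)$, branches 1 and 2 lead to $(f(\pi),f(\pi))$. This is a new point, but it satisfies the same rational equations, namely the multiples of $x-y$. So the path $12$ can be repeated forever. It changes $c$ by $-1/2$ per step on average.
3. The path $11$ is impossible, since $t=t^2+1$ has no real solution. Thus no path has a larger mean gain in the long run.

The loop therefore terminates on all real inputs, in $2c+O(1)$ steps in the worst case. If $c-3$ is replaced by $c-2$, the path in item 2 proves nontermination. Over $\mathbb C$, the loop as written diverges from $x=y=e^{i\pi/3}$, $c=0$. We will show that repeatable paths of this kind always determine both termination and the leading term of the running time.

## 3. Preliminaries

### 3.1. Ideals of points

Let $\mathbf x=(x_1,\dots,x_d)$ with $d\ge1$. For $p\in\mathbb R^d$, put
$$I(p)=\{f\in\mathbb Q[\mathbf x]\mid f(p)=0\},\qquad \operatorname{rk}(p)=\operatorname{trdeg}_{\mathbb Q}\mathbb Q(p)\in\{0,\dots,d\}.$$
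We call $\operatorname{rk}(p)$ the *rank* of $p$. We say that $q$ *generalizes* $p$ if $I(q)\subseteq I(p)$.

**Lemma 3.1.** *Let $p,q\in\mathbb R^d$ and $A\in\mathbb Q[\mathbf x]^d$.*

1. *$I(A(p))=\{f\mid f\circ A\in I(p)\}$. In particular, $I(q)\subseteq I(p)$ implies $I(A(q))\subseteq I(A(p))$.*
2. *$\operatorname{rk}(A(p))\le\operatorname{rk}(p)$.*
3. *If $I(q)\subseteq I(p)$ and $\operatorname{rk}(q)\le\operatorname{rk}(p)$, then $I(q)=I(p)$.*

*Proof.* Item 1 is the definition, and item 2 follows from $\mathbb Q(A(p))\subseteq\mathbb Q(p)$. For item 3, the ideal $I(p)$ is prime and $\operatorname{rk}(p)$ is the Krull dimension of $\mathbb Q[\mathbf x]/I(p)$. Passing to a strictly larger prime strictly lowers this dimension. ∎

### 3.2. Generic real points

We use cylindrical algebraic decomposition in the following form.

**Theorem 3.2** (Collins [6]; see [1, Chapters 5 and 11]). *There is an absolute constant $\kappa\in\mathbb N$ with the following property. Given $n\ge2$ and at most $n$ polynomials of degree at most $n$, the space $\mathbb R^d$ can be partitioned into at most $n^{2^{\kappa d}}$ connected real analytic submanifolds, called cells, on each of which every given polynomial has constant sign.*

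The cells are analytic by the implicit function theorem, because the roots that delimit them have constant multiplicity over the cell below.

**Lemma 3.3.** *Let $n\ge2$, and let $S\subseteq\mathbb R^d$ be defined by a Boolean combination of at most $n$ polynomial equations of degree at most $n$. There is a set $\operatorname{Gen}(S)\subseteq S$ of at most $n^{2^{\kappa d}}$ points such that every point of $S$ is generalized by one of them.*

*Proof.* The set $S$ is a union of cells. On a cell $C$, a polynomial vanishes either identically or on a closed nowhere dense subset. Since $\mathbb Q[\mathbf x]$ is countable, Baire's theorem gives a point $q_C\in C$ such that every polynomial in $I(q_C)$ vanishes on all of $C$. Thus $q_C$ generalizes every point of $C$. Take one such point for each cell in $S$. ∎

## 4. Termination of PGCs with Boolean guards

### 4.1. Programs

**Definition 4.1.** A *plain program* has the form
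$$\textbf{do}\quad \varphi_1(\mathbf x)\to\mathbf x:=A_1(\mathbf x)\quad\|\quad\cdots\quad\|\quad\varphi_l(\mathbf x)\to\mathbf x:=A_l(\mathbf x)\quad\textbf{od},$$
where $A_i\in\mathbb Q[\mathbf x]^d$, and each $\varphi_i$ is a Boolean combination of equations $g=0$ with $g\in\mathbb Q[\mathbf x]$. We consider two extensions.

1. A *counter program* has a further variable $c\in\mathbb Z$. Its guards may also contain atoms $c\ge k$ with $k\in\mathbb Z$, and command $i$ also performs $c:=c+w_i$ with $w_i\in\mathbb Z$. The counter occurs nowhere else.
2. A *stack program* has a stack over a finite alphabet $\Gamma$. Command $i$ requires a symbol $\gamma_i$ on top and replaces it by a word $\delta_i\in\Gamma^*$ of length at most two.

In each step, one enabled command is chosen nondeterministically. A run stops when no command is enabled. A plain program is also a stack program with one symbol that is never changed.

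A program is *affine* if all its polynomials have degree at most one. Throughout, $\Delta\ge2$ is an integer that bounds $l$, the number of polynomials in any one guard, and all degrees.

### 4.2. Execution

Let $\Sigma=\{1,\dots,l\}$. For $\sigma=i_1\cdots i_n$, write $A_\sigma=A_{i_n}\circ\dots\circ A_{i_1}$. For a plain or stack program, a finite or infinite word $\sigma$ is *feasible from* $p$ if $\varphi_i(A_u(p))$ holds for every prefix $ui$ of $\sigma$. Let $\operatorname{Dom}(\sigma)\subseteq\mathbb R^d$ be the set of such points. Feasibility concerns the data only.

A *run* of a stack program is a sequence of steps
$$(p,\gamma_i\alpha)\xrightarrow{\ i\ }(A_i(p),\delta_i\alpha),\qquad\text{where }\varphi_i(p)\text{ holds and }\alpha\in\Gamma^*.$$
So $\sigma$ labels a run from $(p,\alpha)$ exactly when it is feasible from $p$ and its stack operations can be applied in order to $\alpha$.

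**Lemma 4.2.** *If a nonempty finite word $\tau$ is feasible from $p$ and $I(A_\tau(p))=I(p)$, then $\tau^\omega$ is feasible from $p$.*

*Proof.* The set $\operatorname{Dom}(\tau)$ is defined by a Boolean combination of rational polynomial equations. Membership in it therefore depends only on the ideal of a point. By Lemma 3.1(1) and induction, $I(A_\tau^n(p))=I(p)$ for all $n$. ∎

### 4.3. Termination

**Definition 4.3.** Let $R$ be $\mathbb R$, $\mathbb C$, $\mathbb Q$ or $\mathbb Z$. In the last case, the assignments must have integer coefficients. A program *terminates over $R$* if it has no infinite run from any $p\in R^d$, with any counter value or finite stack.

Program locations can be kept in a data variable, but then termination is required from every location. No precondition is allowed.

**Lemma 4.4.** *From a counter program one can construct a stack program, with one more variable, that terminates over $R$ if and only if the counter program does. The construction preserves affinity. Runs from counter value $c$ are simulated step by step from a stack of height $O(|c|+1)$.*

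*Proof.* Shift $c$ so that all constants $k$ in the guards are nonnegative. Choose an integer $b\ge1$ larger than all $k$ and all $|w_i|$, and write $c=bj+z$ with $0\le z<b$. The truth of each atom $c\ge k$ is determined by $z$ and the sign of $j$. Adding $w_i$ changes $j$ by at most one, and both this change and the new $z$ depend only on $i$ and $z$.

Keep $z$ in a new data variable. Represent $j$ by the stack $\oplus^j\bot$ if $j\ge0$, and by $\ominus^{-j}\bot$ if $j<0$. Replace each command by $3b$ commands, one for each top symbol and each value of $z$, the latter tested by an equation. This gives the simulation.

Conversely, take an infinite run of the stack program, and start it at a position of minimal height. There $z\in\{0,\dots,b-1\}$, because a command is enabled. The symbols beneath the top are never read afterwards. Replace them by $\bot$, or delete them if the top is $\bot$. The result encodes an infinite run of the counter program. ∎

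**Definition 4.5.** A *periodic witness at* $p\in\mathbb R^d$ consists of a stack $\alpha$ and a nonempty finite word $\tau$ such that $\tau^\omega$ labels a run from $(p,\alpha)$ and $I(A_\tau(p))=I(p)$.

## 5. Upper bound on the length of grounded runs

Fix a stack program. Consider a run $(p_0,\alpha_0)\to\dots\to(p_n,\alpha_n)$ with label $\sigma$ and heights $h_t=|\alpha_t|$. Let $\sigma[s,t)$ be the label of its part from position $s$ to position $t$.

### 5.1. Grounded runs

**Definition 5.1.** Write $s\preceq t$ if $s\le t$ and $h_j\ge h_s$ for all $s\le j\le t$. The run is *grounded* if $0\preceq n$.

The relation $\preceq$ is transitive. If $s\preceq t$, the steps from $s$ to $t$ do not read the symbols beneath the top of $\alpha_s$.

**Lemma 5.2.** *A grounded run of length $2^k$ has a position $t^*$ such that $s\preceq t^*$ for at least $k$ positions $s$.*

*Proof.* For $t\ge1$, let the parent of $t$ be the largest $s<t$ with $h_s\le h_t$. It exists because the run is grounded, and it satisfies $s\preceq t$.

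Suppose that $t>s+1$ is a child of $s$. Then $h_s\le h_t<h_{s+1}\le h_s+1$, so $h_t=h_s$. All positions strictly between $s$ and $t$ are higher, so $t$ is the first return to height $h_s$. Thus $s$ has at most two children.

We obtain a binary tree with $2^k+1$ nodes. It has a branch with at least $k$ nodes, and we let $t^*$ be the last of them. ∎

### 5.2. Induction on the rank

Put $e=2^{\kappa d}+2$ and define
$$m_{d+1}=1,\qquad m_r=2^{\Delta^{e\,m_{r+1}}}\quad(r=d,\dots,0),\qquad B=m_0. \tag{5.1}$$
The number $B$ is bounded by a tower of $O(d)$ exponentials applied to $\Delta$.

Call a set $X\subseteq\mathbb R^d$ *admissible* if $A_i(X)\subseteq X$ for all $i$, and every point that generalizes a point of $X$ lies in $X$. The main case is $X=\mathbb R^d$. Section 7.1 needs a smaller set.

**Theorem 5.3.** *Let $X$ be admissible. If some grounded run of length $B$ starts at a point of $X$, then there is a periodic witness at a point of $X$.*

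*Proof.* Suppose there is no such witness. We prove the following for $r=d+1,d,\dots,0$:

> $(\ast_r)$ Every grounded run of length $m_r$ that starts in $X$ ends at a point of rank less than $r$.

Statement $(\ast_{d+1})$ is trivial, and $(\ast_0)$ says that no grounded run of length $B$ starts in $X$. Assume $(\ast_{r+1})$, and put $m=m_{r+1}$ and $k=\Delta^{em}$. Suppose that a run of length $m_r=2^k$ violates $(\ast_r)$. All its points $p_t$ lie in $X$, and by Lemma 3.1(2) they all have rank at least $r$.

*Step 1: labelling positions.* Choose $t^*$ by Lemma 5.2. At least $k-m$ positions $s$ satisfy both $s\preceq t^*$ and $s+m\le t^*$. Give each of them a label $(u,q)$, where $u=\sigma[s,s+m)$ and $q\in\operatorname{Gen}(\operatorname{Dom}(u))$ generalizes $p_s$.

For $u\in\Sigma^m$, the set $\operatorname{Dom}(u)$ is defined using at most $m\Delta\le\Delta^m$ polynomials of degree at most $\Delta^m$. By Lemma 3.3, the number of labels is at most
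$$\Delta^m\cdot\Delta^{m2^{\kappa d}}=\Delta^{(e-1)m}\le k/2<k-m.$$
Hence two positions have the same label.

*Step 2: the label of $s$ determines $I(p_{s+m})$.* Let $s$ have label $(u,q)$. Then $q\in X$ by admissibility, and $u$ is feasible from $q$. So $u$ labels a run from $(q,\alpha_s)$. This run is grounded because $s\preceq s+m$. By $(\ast_{r+1})$,
$$\operatorname{rk}(A_u(q))\le r\le\operatorname{rk}(p_{s+m}).$$
Lemma 3.1(1) gives $I(A_u(q))\subseteq I(p_{s+m})$, and Lemma 3.1(3) makes this an equality.

*Step 3: repeating.* Let $s<t$ have the same label $(u,q)$. Put
$$v=\sigma[s,t),\qquad \tau=\sigma[s+m,t+m).$$
By Step 2, $I(p_{s+m})=I(p_{t+m})$. So $\tau^\omega$ is feasible from $p_{s+m}$ by Lemma 4.2.

It remains to check the stack. The stacks $\alpha_s$ and $\alpha_t$ have the same top symbol $\gamma$, namely the one required by the first letter of $u$. Since $s\preceq t$, there is a word $\delta$ such that the stack operations of $v$ turn every stack $\gamma\alpha$ into $\gamma\delta\alpha$. Thus the operations of $v^\omega$ can be applied to $\alpha_s$.

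Finally, $vu=\sigma[s,t+m)=u\tau$, whence $v^\omega=u\tau^\omega$. So the operations of $\tau^\omega$ can be applied to $\alpha_{s+m}$. We have found a periodic witness at $p_{s+m}\in X$, a contradiction. ∎

*Remark.* Lemma 3.3 holds equally for semi-algebraic sets. It is Lemma 4.2 that fails when data may be compared by order.

## 6. Decidability of the termination problem

### 6.1. Characterization of nontermination

**Theorem 6.1.** *For a stack program over $\mathbb R$, the following are equivalent.*

1. *The program does not terminate.*
2. *It has a grounded run of length $B$.*
3. *It has a periodic witness.*

*If the program terminates, every run from a stack of height $h$ has at most $Bh$ steps.*

*Proof.* An infinite run is grounded from a position of minimal height onwards, so 1 implies 2. Theorem 5.3 with $X=\mathbb R^d$ shows that 2 implies 3, and 3 implies 1 by definition.

If 2 fails, then within any $B$ consecutive steps the height falls below its value at the start of those steps. No step is possible from the empty stack. The bound follows by induction on $h$. ∎

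### 6.2. The algorithm and its complexity

> **Algorithm 1.** *Input:* a stack program.
>
> 1. Compute $B$ from (5.1).
> 2. List the words $\sigma\in\Sigma^B$ whose stack operations can be applied to some one-symbol stack without emptying it.
> 3. If $\operatorname{Dom}(\sigma)\neq\emptyset$ for a listed word, return *non-terminating*. Otherwise return *terminating*.

**Theorem 6.2.** *Termination over $\mathbb R$, and termination over $\mathbb C$, are decidable for counter programs and for stack programs. The time needed is bounded by a tower of $O(d)$ exponentials applied to the size of the program.*

*Proof.* By Lemma 4.4, it suffices to treat stack programs. Separating real and imaginary parts turns a program over $\mathbb C$ into one over $\mathbb R$ with twice as many variables.

Over $\mathbb R$, Algorithm 1 tests condition 2 of Theorem 6.1. Each test in line 3 is an existential sentence over the reals, and is decidable in elementary time [1]. The total time is therefore elementary in $B$ and the size of the program. ∎

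## 7. Extensions and applications

### 7.1. Affine programs over the integers and rationals

Over $\mathbb Z$, the loop **while** $G(\mathbf x)=0$ **do skip** encodes Hilbert's tenth problem, so we restrict attention to affine programs. The new difficulty is that a periodic witness may lie at a transcendental point.

We use the Skolem–Mahler–Lech theorem in this form [7, Chapter 2]. Let $\theta_1,\dots,\theta_k\in\mathbb C$ be distinct and nonzero, and suppose that no quotient of two distinct $\theta_j$ is a root of unity. Then for any polynomials $P_j$, the sequence $\sum_jP_j(n)\theta_j^n$ is either identically zero or has finitely many zeros $n\in\mathbb N$.

**Theorem 7.1.** *Termination over $\mathbb Z$, and termination over $\mathbb Q$, are decidable for affine counter programs and for affine stack programs.*

*Proof.* Let $R$ be $\mathbb Z$ or $\mathbb Q$. By Lemma 4.4, we may consider a stack program. We claim that it fails to terminate over $R$ exactly when a grounded run of length $B$ starts in $R^d$. This condition is decidable, since it asks whether one of finitely many Boolean combinations of linear equations has a solution in $R^d$. Its necessity follows as in Theorem 6.1. Suppose now that it holds.

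Let $\operatorname{Aff}(p)$ be the smallest affine subspace of $\mathbb R^d$ that is defined over $\mathbb Q$ and contains $p$. It is the zero set of the polynomials of degree at most one in $I(p)$. Images and preimages of rational affine subspaces under $A_i$ are again rational affine subspaces, so $A_i(\operatorname{Aff}(p))=\operatorname{Aff}(A_i(p))$. Consequently
$$X=\{p\in\mathbb R^d\mid\operatorname{Aff}(p)\cap R^d\neq\emptyset\}$$
is admissible and contains $R^d$. Theorem 5.3 gives a periodic witness $(\alpha,\tau)$ at some $p\in X$. Put $Y=\operatorname{Aff}(p)$ and $A=A_\tau$. Since $I(A(p))=I(p)$, we have $A(Y)=Y$. Thus $A$ is a bijection of $Y$.

The set $\operatorname{Dom}(\tau)$ is defined by a Boolean combination of finitely many rational affine equations $g=0$. Those $g$ that vanish at $p$ vanish on all of $Y$. Let $H$ be the set of the others. Then $\tau$ is feasible from every point of $Y$ at which no member of $H$ vanishes.

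In homogeneous coordinates on $Y$, the map $A$ is given by an invertible matrix. Choose $N\ge1$ such that no quotient of distinct eigenvalues of its $N$th power is a root of unity. None of the functions $g\circ A^j$, for $g\in H$ and $0\le j<N$, vanishes identically on $Y$. The set $Y\cap R^d$ contains a translate of a lattice of full rank in $Y$. Hence it contains a point $q$ at which all these functions are nonzero.

By the Skolem–Mahler–Lech theorem, each sequence $n\mapsto g(A^{j+nN}(q))$ has finitely many zeros. So there is $n_0$ such that $g(A^n(q))\neq0$ for all $g\in H$ and $n\ge n_0$. Then $\tau^\omega$ labels a run from $(A^{n_0}(q),\alpha)$, and $A^{n_0}(q)\in R^d$. ∎

### 7.2. Mean weights and running time

We work over $\mathbb R$. The results transfer to $\mathbb C$ by separating real and imaginary parts.

Give the commands of a plain program integer weights $w_i$, and let $w(\sigma)$ be the total weight of a word. Suppose that the program does not terminate. Let $M(n)$ be the largest weight of a word of length $n$ that is feasible from some point. Then $M(n+n')\le M(n)+M(n')$, so the *maximal mean weight*
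$$\beta=\lim_{n\to\infty}M(n)/n$$
exists. If the program terminates, put $\beta=-\infty$.

Identify ideals with their characteristic functions in the compact metrizable space $\{0,1\}^{\mathbb Q[\mathbf x]}$.

**Lemma 7.2.** *The set $\mathcal S=\{I(p)\mid p\in\mathbb R^d\}$ is countable and compact.*

*Proof.* Ideals of $\mathbb Q[\mathbf x]$ are finitely generated, so there are countably many. Suppose that $I(p_n)\to J$. Then $J$ is an ideal. Its finitely many generators vanish at $p_n$ for all large $n$, so these $p_n$ lie in the real zero set $Z$ of $J$.

Some $q\in\operatorname{Gen}(Z)$ generalizes $p_n$ for infinitely many $n$, whence $I(q)\subseteq J$. Since $q\in Z$, also $J\subseteq I(q)$. Thus $J\in\mathcal S$, and $\mathcal S$ is closed. ∎

**Theorem 7.3.** *If the plain program does not terminate, there is a nonempty word $\tau$ such that $\tau^\omega$ is feasible from some point and $w(\tau)=\beta|\tau|$. In particular, $\beta$ is rational.*

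*Proof.* Form a directed graph on $\mathcal S$. Whenever $\varphi_i(p)$ holds, it has an edge $(I(p),i)$ of weight $w_i$, with tail $I(p)$ and head $I(A_i(p))$. The edge set $E$ is closed in $\mathcal S\times\Sigma$, so it is countable and compact. The tail and head maps are well defined and continuous by Lemma 3.1(1). If a cycle of this graph has label $\tau$, then $\tau^\omega$ is feasible by Lemma 4.2, and hence
$$w(\tau)\le\beta|\tau|. \tag{7.1}$$

For each $n$, take a run of length $n$ and weight $M(n)$. Let $\mu_n$ be the probability measure on $E$ that gives mass $1/n$ to each of its steps. A subsequence converges weakly to a probability measure $\mu$, which is a sum of point masses because $E$ is countable. The weight is continuous on $E$, so
$$\sum_{a\in E}\mu(a)\,(w(a)-\beta)=0. \tag{7.2}$$
The images of $\mu_n$ under the tail and head maps differ by two point masses of size $1/n$. Therefore $\mu$ is a *circulation*: at every vertex, incoming and outgoing mass are equal.

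We decompose $\mu$ into cycles. Enumerate the simple cycles as $C_1,C_2,\dots$. For $j=1,2,\dots$, subtract the largest multiple $b_j\mathbf 1_{C_j}$ that leaves the remainder nonnegative. The limit $\nu=\mu-\sum_jb_j\mathbf 1_{C_j}$ is a nonnegative circulation of finite mass, and its support contains no cycle.

Suppose that $\nu(a)>0$ for some edge $a$. Let $U$ be the set of vertices reachable from the head of $a$ within the support of $\nu$. No mass leaves $U$. As $\nu$ is a circulation of finite mass, no mass enters $U$ either. So the tail of $a$ lies in $U$, and the support contains a cycle. This contradiction shows that $\nu=0$.

Now (7.2) reads $\sum_jb_j\,(w(C_j)-\beta|C_j|)=0$. Every term is nonpositive by (7.1), and some $b_j$ is positive. The label of that cycle is the required word. ∎

*Remark.* Take any polynomial maps $A_1,\dots,A_l$ and any algebraic set $V$, all defined over $\mathbb Q$. Use each map in two commands, one with guard $\mathbf x\in V$ and weight 1, the other with guard $\mathbf x\notin V$ and weight 0. Theorem 7.3 then shows that the largest upper density of visits to $V$, over all inputs and all switching sequences, is rational and is attained by periodic switching.

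Now consider the counter program
$$\textbf{while }(c\ge0)\quad\big\{\ \big\|_{i=1}^{\,l}\ \ \varphi_i(\mathbf x)\to(\mathbf x,c):=(A_i(\mathbf x),\,c+w_i)\ \big\}. \tag{7.3}$$
Let $\beta$ be the maximal mean weight of the underlying plain program. Let $T(c)$ be the supremum of the lengths of runs from counter value $c$, over all data inputs.

**Theorem 7.4.** *The loop (7.3) terminates if and only if $\beta<0$. In that case*
$$T(c)=\lambda c+o(c)\quad\text{as }c\to\infty,\qquad\text{where }\lambda=-1/\beta\in\mathbb Q$$
*and $\lambda=0$ if $\beta=-\infty$. Given such a terminating loop and $\rho\in\mathbb Q$, it is decidable whether $\lambda\ge\rho$.*

*Proof.* If $\beta=-\infty$, runs have bounded length by Theorem 6.1. Otherwise, take $\tau$ from Theorem 7.3. After $n$ steps along $\tau^\omega$, the counter equals $c+\beta n+O(1)$. If $\beta\ge0$, this gives an infinite run for large $c$. If $\beta<0$, it gives $T(c)\ge c/|\beta|-O(1)$.

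Let $-\infty<\beta<0$ and $0<\varepsilon<|\beta|$. There is a constant $C$ with $M(n)\le(\beta+\varepsilon)n+C$ for all $n$. A run of length $n+1$ requires $c+M(n)\ge0$, and hence $n\le(c+C)/(|\beta|-\varepsilon)$. This proves termination and the upper bound.

Finally, $\lambda\ge\rho$ always holds if $\rho\le0$. Let $\rho=b/a$ with positive integers $a,b$. Then $\lambda\ge\rho$ if and only if $b\beta+a\ge0$. This holds exactly when the loop with weights $bw_i+a$ does not terminate, which is decidable by Theorem 6.2. ∎

In particular, $\lambda$ can be approximated to any given precision.

### 7.3. Undecidable extensions

The first three items below use the affine encoding of Post's correspondence problem (PCP), as in [15]. Forcing a test to succeed infinitely often by means of a refillable budget is the device of [19]. The last item adapts Hooper's use of recursion [10].

**Theorem 7.5.** *The following problems are undecidable over $\mathbb R$ and over $\mathbb C$, even for affine programs. Items 2–4 are also undecidable over $\mathbb Q$ and over $\mathbb Z$.*

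1. *Whether $\lambda=1/2$, for a terminating loop (7.3).*
2. *Termination of counter programs that may also use the update $c:=2c$.*
3. *Termination of programs with two counters.*
4. *Termination of recursive programs with local data variables, where a run may start from any finite stack of frames, each holding a location and values of the local variables.*

*Proof.* Take a PCP instance given by pairs $(u_j,v_j)$ of nonempty words over $\{1,2\}$. Write $[u]$ for the number with decimal expansion $u$. Consider the commands
$$\begin{aligned}
\mathsf{app}_j&:\quad\text{true}\ \to\ (x,y):=\big(10^{|u_j|}x+[u_j],\ 10^{|v_j|}y+[v_j]\big),\\
\mathsf{new}_j&:\quad x=y\ \to\ (x,y):=\big([u_j],[v_j]\big).
\end{aligned}$$
The indices used from one $\mathsf{new}$ command up to, but excluding, the next form a solution of the instance. So if there is no solution, every run contains at most one $\mathsf{new}$ command. If $j_1\cdots j_n$ is a solution, then $(\mathsf{new}_{j_1}\mathsf{app}_{j_2}\cdots\mathsf{app}_{j_n})^\omega$ is feasible from $(0,0)$.

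*Item 1.* Give the $\mathsf{app}$ commands weight $-2$ and the $\mathsf{new}$ commands weight $-1$. The loop terminates. If there is no solution, then $\beta=-2$ and $\lambda=1/2$. Otherwise $\beta\ge-2+1/n$ and $\lambda>1/2$.

*Item 2.* Let $\mathsf{app}$ require $c\ge1$ and decrement $c$, and let $\mathsf{new}$ double $c$. If there is no solution, $c$ is doubled at most once, so every run is finite. Otherwise, one round of the periodic path maps $c$ to $2c-(n-1)$, and the path runs forever from $c=n$.

*Item 3.* Add a data variable $z$ and counters $c_1,c_2$. Let $\mathsf{app}$ require $z=0$ and $c_1\ge1$, and let it move one unit from $c_1$ to $c_2$. Let $\mathsf{new}$ also require $z=0$ and set $z:=1$. Add two further commands with guard $z=1$. The first requires $c_2\ge1$ and moves one unit back. The second sets $z:=0$.

If there is no solution, a run contains at most three assignments to $z$. Between and after them, units move in one direction only, so the run is finite. If there is a solution, start with $c_1=n$ and $c_2=x=y=z=0$, and move all units back after each $\mathsf{new}$ command. This run is infinite.

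*Item 4.* Take a deterministic two-counter machine with initial configuration $m_0$. Keep its configuration $m$ in three local variables. Its step function is loop-free affine code with equality tests, which we extend by the identity to invalid control states. Consider the following procedure, where `abort` stops the whole program.

```
procedure Q(n):
    (i, m) := (0, m₀);
    while (i ≠ n) do
        call Q(i);
        if m is halting then abort;
        (i, m) := (i + 1, step(m));
    end while
```

If the machine never halts, then by induction $Q(n)$ returns for every $n\in\mathbb N$. Hence $Q(-1)$ runs forever.

Suppose that the machine halts after exactly $h$ steps. By induction, $Q(n)$ returns for $n\in\{0,\dots,h\}$. For every other $n$, it calls $Q(0),\dots,Q(h)$ and then aborts. A frame started at any location, with any values, passes consecutive values $i,i+1,\dots$ to its calls. It therefore makes at most $h+2$ calls before it returns or the program aborts. Induction on the number of initial frames shows that every run is finite.

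Thus the program terminates if and only if the machine halts, which is undecidable [14]. ∎

## 8. Conclusions

For universal termination, the decidable class of polynomial programs with equality guards extends to a Turing-complete one. Over $\mathbb R$ and $\mathbb C$, one may add arbitrary inequations together with one counter or one finite-alphabet stack. The same holds over $\mathbb Q$ and $\mathbb Z$ for affine programs. A second counter, doubling, or local data on the stack each restore undecidability. For terminating loops of the form (7.3), the leading coefficient of the running time is rational and approximable, yet cannot be computed exactly.

Algorithm 1 is not practical, and we have not tried to optimize the bound $B$. A direct search for periodic witnesses may be more useful in applications. We also leave open whether Theorem 7.1 has a nonlinear analogue: if a plain polynomial program has arbitrarily long runs from rational inputs, must it have an infinite one from a rational input?
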